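\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\d{{\rm d}}
\def\Ai{{\rm Ai}}
\def\tr{{\rm tr}}
\def\sgn{{\rm sgn}}
\def\Inv{{\rm Inv}}
\def\const{{\rm const}}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cU{\mathcal U}
\def\ts{\widetilde\sigma}
\def\eqd{\stackrel{d}{=}}
\def\QED{\hfill{\bf Q.E.D.}\par\medskip}

\begin{document}

\begin{center}
{\Large\bf The contact of two Airy line ensembles at a tacnode,\\[3pt]
and its law in terms of the Airy and Laguerre spectra}
\end{center}
\begin{center}
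Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip
\begin{center}{\bf Abstract}\end{center}
The Bertola--Cafasso formula for the tacnode gap probabilities contains an auxiliary Airy point process, required to have no points above a certain level. We ask what the points above that level measure. We prove that, for each fixed value of the overlap parameter, the sum of their distances to the level is distributed as a constant times the total intersection local time of two independent Airy line ensembles facing each other. This follows from an exact identity for finitely many paths. In its simplest case, the intersection local time of two independent watermelons of $n$ and $m$ standard Brownian bridges, all starting and ending at the origin, has the law of the sum of the singular values of an $n\times m$ complex Ginibre matrix. The contact of one ensemble with its own mirror image gives, in the same way, the spectra with $\beta=1$ and $\beta=4$.

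\section{Introduction}

Large systems of non-intersecting Brownian particles are described, near a regular point of the boundary of the region they fill, by the Airy line ensemble \cite{PS,CH}. Where two such regions are tangent one finds the tacnode process. Its kernel was derived from random walks in \cite{AFvM}, from Brownian bridges in \cite{DKZ,J13,FV}, and from domino tilings in \cite{AJvM}. Bertola and Cafasso \cite{BC} then put its gap probabilities in the form
\begin{equation}\label{ratio}
\P\{\text{no points in }E\}=\frac{\det[{\rm Id}-\mathbb H_E]}{\det[{\rm Id}-K_{\Ai}]_{L^2(\ts,\infty)}},\qquad \ts:=2^{2/3}\sigma ,
\end{equation}
where $\sigma$ is the overlap parameter, $K_\Ai$ is the Airy kernel and $\mathbb H$ is an explicit block kernel.

The denominator is the Tracy--Widom distribution $F_2(\ts)$, that is, the probability that an Airy point process $\chi_1>\chi_2>\dots$ avoids $[\ts,\infty)$. These points do not belong to any time slice of the tacnode process: they live on an extra copy of the real line. In \cite[Remark 3.1]{BC} the authors try to read (\ref{ratio}) as a conditional probability for a point process that includes this extra line, and report that its correlation functions fail to be positive in numerical examples. One is left wondering whether the auxiliary points beyond $\ts$ measure anything about the Brownian paths.

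We show that they measure the amount of contact between the two groups. Let $\cA$ and $\cB$ be independent parabolic Airy line ensembles, and let the curves $\sigma-\cA_i$ and $\cB_j-\sigma$ cross freely. Theorem \ref{airy} states that, for every fixed $\sigma\in\R$,
\begin{equation}\label{key}
\sum_{i,j\ge1}\int_\R\delta\big(\cA_i(\tau)+\cB_j(\tau)-2\sigma\big)\,\d\tau\ \eqd\ 2^{-2/3}\sum_{k\ge1}(\chi_k-\ts)_+ ,
\end{equation}
where $\int\delta(Z(\tau))\d\tau$ denotes the occupation density of $Z$ at $0$. Hence the denominator of (\ref{ratio}) is the atom at zero of a law whose whole Laplace transform is a Fredholm determinant of the Airy kernel.

Behind (\ref{key}) there is an exact identity, Theorem \ref{finite}. Here is its simplest instance. Let $X_1,\dots,X_n$ and $X'_1,\dots,X'_m$ be two independent families of non-intersecting standard Brownian bridges on $[0,1]$, all going from $0$ to $0$. If $G$ is an $n\times m$ matrix of independent complex Gaussians with $\E|G_{ij}|^2=1$, then
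\begin{equation}\label{nuclear}
\sum_{i=1}^n\sum_{j=1}^m\int_0^1\delta\big(X_i(t)-X'_j(t)\big)\,\d t\ \eqd\ \tr\sqrt{G^*G}.
\end{equation}
The theorem allows the two families to be separated by any distances $a,b\ge0$ at times $0$ and $1$. It also covers the contact of a single family with its mirror image. Summing over all pairs $(i,j)$ of two independent families gives the unitary ensemble; summing over the pairs $i\le j$ or $i<j$ of one family gives the orthogonal or the symplectic one.

Let us compare this with earlier work. For $n=m=1$, (\ref{nuclear}) is the classical Rayleigh law of the local time of a Brownian bridge, see \cite{Pit}. For $n=m$, its left side is, up to normalization, the variable whose exponential moment controls the multi-layer stochastic heat equation of O'Connell and Warren \cite{OW}. They prove that all its exponential moments are finite, and related bounds are used in \cite{LW,CN}. Replica formulas for moments of non-crossing polymers, in the form of multiple integrals, were obtained by De Luca and Le Doussal \cite{DLD}. The coincidence time of \emph{independent} Brownian particles was studied through the Bose gas in \cite{KLL}. The probability of \emph{no} contact involves only the largest eigenvalue, and there results are known. Nguyen and Remenik \cite{NR} related the maximum of a watermelon to the Laguerre orthogonal ensemble, and $\sup\cA_1$ and $\sup(\cA_1+\cB_1)$ have rescaled GOE and GUE Tracy--Widom laws (see \cite{J03} and the review in \cite{BL}). To our knowledge, the law of the contact itself has not been identified before.

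Weighting the paths by the exponential of their contact takes us outside the Karlin--McGregor setting, since the two groups become fermions of opposite spin with a delta interaction. We use Yang's Bethe ansatz \cite{Yang}, in the version for root systems \cite{Gau,Che,HO}. The new step is to recognize the wave function, evaluated where each group is concentrated at one point, as a Gaussian matrix integral. For this we use a uniqueness argument by degree counting, an idea that comes from the domain wall partition function \cite{Kor,Ize} and from stable envelopes \cite{MO}.

The paper is arranged in the following way.
\begin{itemize}
\item Section 2 constructs the Bethe wave functions, expresses the weighted transition density through them, and proves the matrix integral formula.
\item Section 3 contains the identity for finitely many bridges. In its two subsections we pass to the Airy line ensembles, and then return to the tacnode process.
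\item The appendix collects what we need about local times.
\end{itemize}

\section{Brownian particles with contact interaction}

We treat three cases together, labelled by $\beta$. In each of them the index set $\{1,\dots,N\}$ is divided into one or two blocks, and we are given a set $\cP$ of pairs $(i,j)$ and three constants $r,\nu,\gamma$:
\[
\begin{array}{c|l|c|c|c|c|c}
\beta&\text{blocks}&\cP&r&\nu&\gamma&\text{type}\\ \hline
2&\{1,\dots,n\},\ \{n+1,\dots,n+m\},\ \ n\ge m\ge1& i\le n<j&m&n-m&1&A_{n+m-1}\\
1&\{1,\dots,n\},\ \ n\ge1& i\le j&n&0&1/2&C_n\\
4&\{1,\dots,n\},\ \ n\ge2& i<j&\lfloor n/2\rfloor&2(n-2r)&1&D_n
\end{array}
\]
Put
\[
\Phi_0=\{e_i-e_j:\ i<j\text{ in the same block}\},\qquad \Phi_1=\{e_i+e_j:\ (i,j)\in\cP\}.
\]
Then $\Phi=\Phi_0\cup\Phi_1$ is the set of positive roots of a root system of the indicated type. (For $\beta=2$, change the sign of the second block to recover the usual coordinates.) We write $\alpha_i$ and $s_i$ for the simple roots and reflections, $W$ for the Weyl group, and $W_0$ for the subgroup of permutations that preserve the blocks. The open chambers of $\Phi$ and $\Phi_0$ are denoted by $C\subset C_0$. The vector $\omega=(\frac12,\dots,\frac12)$ has stabilizer $W_0$, and $\alpha\cdot\omega=1$ for $\alpha\in\Phi_1$. For $\mu\in\mathbb C^N$ we set $\mu_\alpha=\mu\cdot\alpha$, $\mu^2=\mu\cdot\mu$ and
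\[
\Delta_0(\mu)=\prod_{\alpha\in\Phi_0}\mu_\alpha,\qquad \Pi(\mu)=\prod_{\alpha\in\Phi_1}\mu_\alpha,\qquad \Delta=\Delta_0\Pi .
\]
Finally, $\Inv(w)=\{\alpha\in\Phi:\ w^{-1}\alpha\in-\Phi\}$.

\begin{defn}\rm
In the group algebra of $W$, let $Y_i(p)=\dfrac{p\,s_i-c}{p+c}$. For $w=s_{i_1}\cdots s_{i_k}$ put
\begin{equation}\label{Yw}
Y_w(\mu)=Y_{i_1}(\mu\cdot\alpha^{(1)})\cdots Y_{i_k}(\mu\cdot\alpha^{(k)}),\qquad \alpha^{(l)}=s_{i_1}\cdots s_{i_{l-1}}\alpha_{i_l}.
\end{equation}
Let $\theta$ be the linear form with $\theta(g)=\sgn(g)$ for $g\in W_0$ and $\theta(g)=0$ for $g\in W\setminus W_0$. The \emph{amplitudes} are
\[
A_w(\mu)=\sgn(w)\,\theta(Y_w(\mu)).
\]
\end{defn}

The product (\ref{Yw}) does not depend on the word. Indeed $Y_i(p)Y_i(-p)=1$, commuting reflections give commuting factors, and the braid relations of order $3$ and $4$ become
\begin{align*}
Y_1(p)Y_2(p+q)Y_1(q)&=Y_2(q)Y_1(p+q)Y_2(p),\\
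Y_1(p)Y_2(2p+q)Y_1(p+q)Y_2(q)&=Y_2(q)Y_1(p+q)Y_2(2p+q)Y_1(p),
\end{align*}
where in the second line $\alpha_1$ is the short root. These are the equations of \cite{Yang,Che}, and they are checked by expanding both sides. Consequently
\begin{equation}\label{cocycle}
Y_{gw}(\mu)=Y_g(\mu)\,Y_w(g^{-1}\mu),\qquad g,w\in W.
\end{equation}
For a reduced word, the roots $\alpha^{(l)}$ enumerate $\Inv(w)$.

\begin{lemma}\label{ampl}
For $u\in W_0$ we have $A_{wu}=A_w$ and $A_{uw}(u\mu)=A_w(\mu)$. Moreover, $(A_w)_{w\in W}$ is the only family of rational functions of $(\mu,c)$ such that
\begin{enumerate}
\item[\rm(i)] $A_w\prod_{\alpha\in\Inv(w)}(\mu_\alpha+c)$ is a homogeneous polynomial of degree $|\Inv(w)|$, possibly zero;
\item[\rm(ii)] $A_{s_\alpha w}=A_w$ on the hyperplane $\mu_\alpha=0$, for every $\alpha\in\Phi$;
\item[\rm(iii)] at $c=0$, $A_w$ equals $1$ for $w\in W_0$ and $0$ otherwise.
\end{enumerate}
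\end{lemma}
{\bf Proof.} If $s_i\in W_0$, multiplication by $s_i$ on either side changes the sign of $\theta$, and hence so does multiplication by $Y_i(p)$. With (\ref{cocycle}) this gives the first statement. Properties (i) and (iii) are read off (\ref{Yw}). For (ii), write $\alpha=g\alpha_i$. If $\mu_\alpha=0$, then $s_i$ fixes $g^{-1}\mu$. Since $Y_i(0)=-1$,
\[
Y_{s_\alpha w}(\mu)=Y_g(\mu)\,Y_i(0)\,Y_{g^{-1}w}(g^{-1}\mu)=-Y_w(\mu).
\]
Suppose now that two families satisfy (i)--(iii) and agree on all elements shorter than $w$. For $\alpha\in\Inv(w)$ the element $s_\alpha w$ is shorter than $w$. So the difference of the two polynomials in (i) vanishes on the $|\Inv(w)|$ hyperplanes $\mu_\alpha=0$, and also on $c=0$. Its degree is at most $|\Inv(w)|$, so it is zero. \QED

Let $B$ be a standard Brownian motion in $\R^N$, let $T$ be its exit time from $C_0$, and put
\[
L_t=\sum_{\alpha\in\Phi_1}\int_0^t\delta(\alpha\cdot B_s)\,\d s .
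\]
In integrals over $i\R^N$, the symbol $\d\mu$ includes the factor $(2\pi i)^{-N}$.

\begin{prop}\label{propagator}
Let $c\ge0$, $t>0$ and $x\in C$. The restriction to $C$ of the measure $\E_x[e^{-cL_t};\,T>t,\ B_t\in\d y]$ has density
\begin{equation}\label{kc}
k^c_t(x,y)=\int_{i\R^N}\Psi_\mu(x)\,e^{-\mu\cdot y+t\mu^2/2}\,\d\mu,\qquad
\Psi_\mu(x)=\sum_{w\in W}\sgn(w)A_w(\mu)\,e^{\mu\cdot wx}.
\end{equation}
\end{prop}
{\bf Proof.} For $c=0$ this is the Karlin--McGregor formula. Let $c>0$ and $\mu\in i\R^N$.

\emph{Step 1: the wave function.} Put $\mathbf f(x)=\sum_wY_w(\mu)e^{\mu\cdot wx}$. For $x\in\overline C$ and $g\in W$, let $\phi_\mu(gx)$ be the coefficient of $g$ in $\mathbf f(x)$. We have
\[
(1+Y_i(p))(1-s_i)=0,\qquad \big((p-c)-(p+c)Y_i(p)\big)(1+s_i)=0 .
\]
Group the terms $w$ and $ws_i$ in $\mathbf f$, using $Y_{ws_i}=Y_wY_i(p)$ with $p=\mu\cdot w\alpha_i$. On the wall $\alpha_i\cdot x=0$ we obtain
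\[
\mathbf f\,(1-s_i)=0,\qquad (\alpha_i\cdot\nabla\mathbf f-c\,\mathbf f)(1+s_i)=0 .
\]
The first equation says that $\phi_\mu$ is well defined and continuous on $\R^N$. The second says that, for every root $\alpha$, the derivative $\alpha\cdot\nabla\phi_\mu$ jumps by $2c\phi_\mu$ when the wall $\alpha^\perp$ is crossed in the direction of $\alpha$. Inside each chamber $\nabla^2\phi_\mu=\mu^2\phi_\mu$. The bounded function
\[
\psi_\mu(x)=\sum_{u\in W_0}\sgn(u)\,\phi_\mu(ux)
\]
has the same properties. It vanishes on $\partial C_0$ and equals $\Psi_\mu$ on $C$.

\emph{Step 2: a martingale.} Brownian motion does not hit the intersection of two walls. Near a point lying on a single wall $\alpha^\perp$ we can write $\psi_\mu=f_1+(\alpha\cdot x)_+f_2$, with $f_1,f_2$ smooth and $|\alpha|^2f_2=2c\psi_\mu$ on the wall. The local time term in Tanaka's formula is therefore $c\,\psi_\mu(B_t)\,\delta(\alpha\cdot B_t)\d t$. Before time $T$ only the walls of $\Phi_1$ are met. Thus $\psi_\mu(B_t)e^{-cL_t-t\mu^2/2}$, stopped at $T$, is a local martingale. It is bounded on bounded time intervals, so
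\begin{equation}\label{mart}
\E_x\big[\psi_\mu(B_t)\,e^{-cL_t};\,T>t\big]=e^{t\mu^2/2}\,\Psi_\mu(x).
\end{equation}

\emph{Step 3: inversion.} Let $h\in C_c^\infty(C)$ and $\hat h(\mu)=\int h(y)e^{-\mu\cdot y}\d y$. We claim that $\int\phi_\mu\,\hat h(\mu)\,\d\mu=h$ on $\R^N$. Since
\[
Y_i(p)=s_i-(1+s_i)\int_0^\infty c\,e^{-(c+p)y}\,\d y ,
\]
each coefficient of $Y_w(\mu)$ has the form $\int e^{-\mu\cdot\zeta}\rho(\d\zeta)$, where $\rho$ is a finite signed measure on the cone generated by $\Inv(w)$. At the point $gx$, with $x\in\overline C$, the term $w$ thus contributes $\int h(wx-\zeta)\rho(\d\zeta)$. On this cone $\zeta\cdot wx\le0$. If $wx-\zeta\in C$, then
\[
0\le\zeta\cdot(wx-\zeta)\le-|\zeta|^2,
\]
which forces $\zeta=0$, and then $w=1$. So only the term $w=1$ contributes, and it gives $h(gx)$. This proves the claim.

It follows that $\int\psi_\mu\,\hat h(\mu)\,\d\mu=h$ on $C_0$. Integrating (\ref{mart}) against $\hat h(\mu)\d\mu$ gives $\E_x[h(B_t)e^{-cL_t};T>t]=\int k_t^c(x,y)h(y)\d y$. \QED

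\subsection{From the Bethe wave function to a Wishart integral}

Let $\mathfrak p$ be the space of complex $N\times N$ matrices $M$ that are symmetric if $\beta=1,2$ and antisymmetric if $\beta=4$, and such that $M_{ij}=0$ unless $(i,j)$ or $(j,i)$ belongs to $\cP$. For $\beta=2$ it is a copy of the space of $n\times m$ matrices. We identify vectors with diagonal matrices. Then
\[
\tr(\mu MM^*)=\sum_{\alpha\in\Phi_1}\mu_\alpha|z_\alpha|^2,
\]
where $z_{e_i+e_j}=M_{ij}$ for $i<j$ and $z_{2e_i}=M_{ii}/\sqrt2$. We normalize the Lebesgue measure so that $\int e^{-\tr(\mu MM^*)}\d M=1/\Pi(\mu)$.

The matrix $MM^*$ is block diagonal, and its spectrum $\Lambda\in\R^N$, listed block by block, is
\begin{equation}\label{Lambda}
(\lambda_1,\dots,\lambda_m,0^{n-m};\lambda_1,\dots,\lambda_m),\qquad(\lambda_1,\dots,\lambda_n),\qquad(\lambda_1,\lambda_1,\dots,\lambda_r,\lambda_r,0^{n-2r})
\end{equation}
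for $\beta=2,1,4$ respectively. In every case each $\lambda_k$ occurs $2\gamma$ times.

We use two classical facts. First \cite[Chapter III]{Hua}, the image of $\d M$ on $\{\lambda_1>\dots>\lambda_r>0\}$ is a constant times
\begin{equation}\label{jac}
\mathcal J(\lambda)\,\d\lambda,\qquad \mathcal J(\lambda)=\prod_{k<l}(\lambda_k-\lambda_l)^\beta\prod_k\lambda_k^\nu .
\end{equation}
Second, let $J(\mu,x)$ be the average of $e^{\tr(\mu VxV^*)}$ over block diagonal unitary matrices $V$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} reads
\begin{equation}\label{hciz}
\sum_{u\in W_0}\sgn(u)\,e^{\mu\cdot ux}=\kappa\,\Delta_0(\mu)\Delta_0(x)J(\mu,x),\qquad\kappa>0 .
\end{equation}
Note that $J(\mu,a\omega)=e^{a\mu\cdot\omega}$, and that $|J|\le1$ for imaginary $\mu$ and real $x$.

Summing first over the cosets of $W_0$ in (\ref{kc}), we get
\begin{equation}\label{PsiJ}
\frac{\Psi_\mu(x)}{\kappa\,\Delta_0(x)}=\sum_{w\in W/W_0}D_w(\mu)A_w(\mu)\,J(w^{-1}\mu,x),\qquad D_w(\mu):=\sgn(w)\,\Delta_0(w^{-1}\mu).
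\end{equation}
At $x=a\omega$ the right side equals $e^{a\mu\cdot\omega}\,\Omega_c(\mu,a)$, where
\[
\Omega_c(\mu,a):=\sum_{w\in W/W_0}D_w(\mu)A_w(\mu)\,e^{a\mu\cdot(w\omega-\omega)} .
\]

\begin{prop}\label{wishart}
Let $a,c>0$, and suppose that ${\rm Re}\,\mu_\alpha>-c$ for all $\alpha\in\Phi$. Then
\begin{equation}\label{main}
\Omega_c(\mu,a)=\Delta(\mu)\int_{\mathfrak p}e^{-\tr(\mu MM^*)}F(M)\,\d M,\qquad F(M):=\exp\Big(-\gamma c\sum_{k=1}^r(\lambda_k-a)_+\Big).
\end{equation}
\end{prop}
{\bf Proof.} Denote the integral by $Z(\mu)$. Since $F\le\const\cdot e^{-\frac c2\tr MM^*}$, it is holomorphic in the stated domain. We shall expand $\Delta Z$ in exponentials of $a$ and show that the coefficients satisfy (i)--(iii) of Lemma \ref{ampl}. In Steps 1 and 2 we take $\mu\in C$ with all $\mu_i>0$, and we allow $c=0$. Constants never depend on $\mu$, $a$ or $c$.

\emph{Step 1: an iterated integral.} We work in the exterior algebra generated by $e_1,\dots,e_N$. We write $e_S$ for its basis elements and $[\,\cdot\,]$ for the coefficient of $e_{\{1,\dots,N\}}$. Let $v(\lambda)=\sum_ie^{-\mu_i\lambda}e_i$, and for $\beta=2$ let $v_1,v_2$ be the parts of this sum over the two blocks. Define
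\[
\begin{array}{lll}
\beta=2:&\eta=v_1\wedge v_2,&\eta_0=v_1(0)\wedge v_1'(0)\wedge\dots\wedge v_1^{(n-m-1)}(0);\\[2pt]
\beta=1:&\eta=v,&\eta_0=1;\\[2pt]
\beta=4:&\eta=v\wedge v',&\eta_0=1\text{ for even }n,\quad\eta_0=v(0)\text{ for odd }n .
\end{array}
\]
Empty products are $1$. Both $\d M$ and $F$ are invariant under $M\mapsto VMV^T$, so in $Z$ we may replace $e^{-\tr(\mu MM^*)}$ by $J(-\mu,\Lambda)$. Now evaluate (\ref{hciz}) at the point (\ref{Lambda}), by l'H\^opital's rule where entries of a block coincide. Coinciding entries produce the derivatives in $\eta$ and $\eta_0$, and the nonzero factors of $\Delta_0(\Lambda)$ multiply to $\mathcal J(\lambda)$. Therefore
\begin{equation}\label{iter}
\Delta_0(\mu)Z(\mu)=\const\int_{\lambda_1>\dots>\lambda_r>0}F\cdot[\eta(\lambda_1)\wedge\dots\wedge\eta(\lambda_r)\wedge\eta_0]\,\d\lambda .
\end{equation}

For an interval $I$ put
\[
\cU(I)=\sum_{k\ge0}\ \int_{\lambda_1>\dots>\lambda_k,\ \lambda_l\in I}\eta(\lambda_1)\wedge\dots\wedge\eta(\lambda_k)\,\d\lambda,\qquad \cU=\cU(0,\infty).
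\]
This is a finite sum with constant term $1$, hence it is invertible. It involves $e_S$ only for sets $S$ that we call \emph{admissible}: those with equally many elements in the two blocks if $\beta=2$, all sets if $\beta=1$, and those of even size if $\beta=4$. The orbit of $\omega$ consists of the vectors $\omega-\sum_{i\in S}e_i$ with $S$ admissible, so admissible sets correspond bijectively to cosets $wW_0$.

Let $\Delta_0^S$ and $\Pi^S$ be the parts of $\Delta_0$ and $\Pi$ that involve only indices in $S$, and put $Q_S=\Delta_0^S/\Pi^S$. Apply (\ref{iter}) with $F=1$ to the smaller index sets $S$ and $S^c$. It shows that, for admissible $S$, the coefficient of $e_S$ in $\cU$ is $\const\cdot Q_S$, and the coefficient of $e_{S^c}$ in $\cU\wedge\eta_0$ is $\const\cdot Q_{S^c}$.

\emph{Step 2: the expansion.} Let $\Theta$ be the algebra automorphism $e_i\mapsto e^{-a\mu_i}e_i$. Let $\eta_c$ and $\cU_c$ denote $\eta$ and $\cU$ with $\mu$ replaced by $\mu+c\omega$. Then
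\[
\eta(a+\ell)=\Theta\eta(\ell),\qquad e^{-\gamma c\ell}\eta(a+\ell)=\Theta\eta_c(\ell).
\]
Splitting the variables $\lambda_k$ at $a$ gives Chen's identity $\cU=\cU(a,\infty)\wedge\cU(0,a)$, whence $\cU(0,a)=\Theta(\cU^{-1})\wedge\cU$. The same splitting in (\ref{iter}) gives
\begin{equation}\label{split}
\Delta_0Z=\const\cdot\big[\Theta(\cU_c\wedge\cU^{-1})\wedge\cU\wedge\eta_0\big]=\sum_{S}\const_S\,H_S\,Q_{S^c}\,e^{-a\sum_{i\in S}\mu_i},
\end{equation}
where $S$ runs over the admissible sets and $H_S$ is the coefficient of $e_S$ in $\cU_c\wedge\cU^{-1}$.

Let $wW_0$ be the coset corresponding to $S$. Up to sign, $D_w$ is the product of the $\mu_\alpha$ with $\alpha\in\Phi$ orthogonal to $w\omega$. These roots are the $e_i-e_j$ with both indices in $S$ or both in $S^c$, and the $e_i+e_j$ with exactly one index in $S$. So $D_w=\pm\Pi\,Q_SQ_{S^c}$, and (\ref{split}) becomes
\begin{equation}\label{expand}
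\Delta(\mu)Z(\mu)=\sum_{w\in W/W_0}D_w\,\widehat A_w\,e^{a\mu\cdot(w\omega-\omega)},\qquad \widehat A_w=\const_S\,\frac{H_S}{Q_S}.
\end{equation}
We regard $\widehat A_w$ as a function of $w\in W$ that is constant on cosets.

\emph{Step 3: property} (i). Expanding $\cU^{-1}=\sum_k(1-\cU)^k$, we see that $H_S$ is a linear combination, with constant coefficients, of products
\[
Q_{S_0}(\mu+c\omega)\,Q_{S_1}(\mu)\cdots Q_{S_k}(\mu),\qquad S=S_0\sqcup\dots\sqcup S_k,\quad S_l\text{ admissible}.
\]
The degree of $Q_S$ is $-|S|/2$, $-|S|$ or $0$ for $\beta=2,1,4$, so it is additive in $S$. Hence $H_S$ is homogeneous in $(\mu,c)$, of the same degree as $Q_S$, and $H_S\,\Pi^S(\mu)\,\Pi^S(\mu+c\omega)$ is a polynomial.

The form $\eta$ is unchanged when the $\mu_i$ and the $e_i$ of a block are permuted simultaneously. So this polynomial is antisymmetric under the transpositions of $S$ within a block, and it is divisible by $\Delta_0^S$. It follows that $\widehat A_w$ has degree zero and that $\widehat A_w\,\Pi^S(\mu+c\omega)$ is a polynomial. The factors of $\Pi^S(\mu+c\omega)$ are the $\mu_\alpha+c$ with $\alpha\in\Phi_1$ supported in $S$. For such a root $\alpha\cdot w\omega=-1$, so $\alpha\in\Inv(w)$. This proves (i).

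\emph{Step 4: properties} (ii) \emph{and} (iii). At $c=0$ we have $\cU_c\wedge\cU^{-1}=1$ and $\Delta Z=\Delta_0$, which gives (iii).

Property (ii) is trivial if $s_\alpha w\omega=w\omega$, so assume otherwise. For $c>0$, (\ref{expand}) extends analytically to a neighbourhood of $\mu=0$. There its left side vanishes on $\mu_\alpha=0$, for all $a>0$. At a generic point of this hyperplane, $\mu\cdot w'\omega=\mu\cdot w\omega$ holds only if $w'\omega-w\omega$ is a multiple of $\alpha$. The orbit of $\omega$ lies on a sphere, so this means $w'\omega\in\{w\omega,s_\alpha w\omega\}$. By linear independence of exponentials in $a$,
\[
D_w\widehat A_w+D_{s_\alpha w}\widehat A_{s_\alpha w}=0\qquad\text{on }\mu_\alpha=0 .
\]
On this hyperplane $D_{s_\alpha w}=-D_w$, and $D_w$ is not identically zero because $\alpha\cdot w\omega\neq0$. This proves (ii).

By Lemma \ref{ampl}, $\widehat A_w=A_w$. Thus (\ref{expand}) is (\ref{main}) on a nonempty open set of real $\mu$, and analytic continuation completes the proof. \QED

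\section{Contact local times as sums over random matrix spectra}

A \emph{watermelon} from $x$ to $y$ is a family of standard Brownian bridges on $[0,1]$ from $x$ to $y$, conditioned not to intersect. It can be realized by adding $(1-t)x+ty$ to the eigenvalues of a Hermitian Brownian bridge from $0$ to $0$.

\begin{defn}\rm
Let $a,b\ge0$. Let $X=(X_1,\dots,X_N)$ consist of one independent watermelon from $a/2$ to $b/2$ for each block, listed in decreasing order within the block. Its \emph{contact} is
\[
L=\sum_{(i,j)\in\cP}\int_0^1\delta\big(X_i(t)+X_j(t)\big)\,\d t .
\]
\end{defn}

For $\beta=2$ this is the total intersection local time of the independent watermelons $(X_i)_{i\le n}$ and $(-X_j)_{j>n}$, which are at distance $a$ at time $0$ and at distance $b$ at time $1$. For $\beta=1,4$ it measures the contact of one watermelon with its mirror image. The crossings of a path with its own image are counted for $\beta=1$ and omitted for $\beta=4$.

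\begin{theorem}\label{finite}
Let $\beta\in\{1,2,4\}$, and let $\xi_1>\dots>\xi_r>0$ have the Laguerre density proportional to
\begin{equation}\label{laguerre}
\prod_{k<l}(\xi_k-\xi_l)^\beta\prod_{k=1}^r\xi_k^\nu\,e^{-\gamma\xi_k}.
\end{equation}
Then, for all fixed $a,b\ge0$,
\begin{equation}\label{law}
L\ \eqd\ \gamma\sum_{k=1}^r\left(\sqrt{\xi_k+\frac{(a-b)^2}4}-\frac{a+b}2\right)_+ .
\end{equation}
\end{theorem}
{\bf Proof.} By Lemma \ref{ends} we have $L<\infty$ almost surely, and it is enough to treat $a,b>0$. By time reversal we may assume $d:=b-a\ge0$. Fix $c>0$.

\emph{Step 1: merging the endpoints.} Given $X(\varepsilon)=x$ and $X(1-\varepsilon)=y$, the path on $[\varepsilon,1-\varepsilon]$ is a Brownian bridge conditioned to stay in $C_0$. The pair $(x,y)$ has a density. Let $L^\varepsilon$ be the contact during this time interval. By Proposition \ref{propagator}, almost surely on the event $\{x,y\in C\}$,
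\begin{equation}\label{cond}
\E\big[e^{-cL^\varepsilon}\,\big|\,x,y\big]=\frac{k^c_{t}(x,y)}{k^0_{t}(x,y)},\qquad t=1-2\varepsilon .
\end{equation}
As $\varepsilon\to0$ we have $x\to a\omega$ and $y\to b\omega$. Since $a,b>0$, both points are eventually in $C$.

By Lemma \ref{ampl}, $\Psi_\mu$ is $W_0$-antisymmetric in $\mu$. Hence in (\ref{kc}) we may antisymmetrize $e^{-\mu\cdot y}$ and apply (\ref{hciz}). The amplitudes are bounded on $i\R^N$, so (\ref{PsiJ}) and dominated convergence give
\[
\frac{k_t^c(x,y)}{\Delta_0(x)\Delta_0(y)}\longrightarrow\kappa'I(c),\qquad
I(c):=\int_{i\R^N}\Delta_0(\mu)\,\Omega_c(\mu,a)\,e^{-d\,\mu\cdot\omega+\mu^2/2}\,\d\mu ,
\]
with $\kappa'$ independent of $c$. The same holds for $c=0$. In that case the limit is positive, as one sees by applying (\ref{hciz}) to the Karlin--McGregor determinant. Bounded convergence in (\ref{cond}) now yields
\[
\E\,e^{-cL}=I(c)/I(0).
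\]

\emph{Step 2: a Gaussian integral.} From here on, constants may depend on $a$ and $b$, but not on $c$. The function $F$ is integrable, so Proposition \ref{wishart} and Fubini's theorem give $I(c)=\int_{\mathfrak p}F(M)\,\mathcal G(\Lambda)\,\d M$, where
\[
\mathcal G(\Lambda)=\int_{i\R^N}\Delta(\mu)\,\Delta_0(\mu)\,J(-\mu,\Lambda)\,e^{-d\,\mu\cdot\omega+\mu^2/2}\,\d\mu .
\]
Suppose first that $\Lambda\in\R^N$ has $\Delta_0(\Lambda)\ne0$, and expand $\Delta_0(\mu)J(-\mu,\Lambda)$ by (\ref{hciz}). Since $\Delta$ is antisymmetric, all $|W_0|$ terms contribute equally. With $z=\Lambda+d\omega$ we get
\[
\mathcal G(\Lambda)=\frac{\const}{\Delta_0(\Lambda)}\int_{i\R^N}\Delta(\mu)\,e^{-\mu\cdot z+\mu^2/2}\,\d\mu .
\]
The last integral is $e^{-|z|^2/2}$ times a $W$-antisymmetric polynomial in $z$ of degree at most $\deg\Delta$. This polynomial must be a multiple of $\Delta(z)=\Delta_0(\Lambda)\Pi(z)$. Therefore
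\begin{equation}\label{G}
\mathcal G(\Lambda)=\const\cdot\Pi(\Lambda+d\omega)\,\exp\Big(-\frac12\sum_{i=1}^N\Lambda_i(\Lambda_i+d)\Big).
\end{equation}
By continuity this holds for every $\Lambda$, and in particular at the points (\ref{Lambda}).

\emph{Step 3: a change of variables.} Put $\xi_k=\lambda_k(\lambda_k+d)$. This is a bijection of the ordered positive sector onto itself. In each of the three cases of (\ref{Lambda}),
\[
\Pi(\Lambda+d\omega)=\prod_{k<l}(\lambda_k+\lambda_l+d)^\beta\prod_k(\lambda_k+d)^\nu\,(2\lambda_k+d).
\]
Since $\xi_k-\xi_l=(\lambda_k-\lambda_l)(\lambda_k+\lambda_l+d)$ and $\d\xi_k=(2\lambda_k+d)\d\lambda_k$, this says that
\[
\Pi(\Lambda+d\omega)\,\mathcal J(\lambda)\,\d\lambda=\mathcal J(\xi)\,\d\xi .
\]
The exponential in (\ref{G}) is $e^{-\gamma\sum_k\xi_k}$, and $\lambda_k-a=\sqrt{\xi_k+d^2/4}-(a+b)/2$. So $\E e^{-cL}$ is a constant times the Laplace transform of the right side of (\ref{law}). Letting $c\to0$ shows that the constant is $1$. \QED

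\begin{remark}[Coinciding endpoints]\rm
For $\beta=2$ the $\xi_k$ are the squared singular values of the Ginibre matrix, so the case $a=b=0$ is (\ref{nuclear}). By Andr\'eief's identity, the exponential moments that are shown to be finite in \cite{OW} are then Hankel determinants:
\[
\E\,e^{zL}=\frac{\det\left[\int_0^\infty\xi^{\,i+j+n-m}\,e^{-\xi+z\sqrt\xi}\,\d\xi\right]_{i,j=0}^{m-1}}{\det\big[(i+j+n-m)!\big]_{i,j=0}^{m-1}},\qquad z\in\mathbb C .
\]
\end{remark}

\begin{remark}[The atom at zero]\rm
Almost surely, a pair of paths that meets during $(0,1)$ has positive local time. For $a,b>0$, Theorem \ref{finite} therefore contains
\begin{equation}\label{atom}
\P\big\{X_i(t)+X_j(t)>0\text{ for all }t\text{ and all }(i,j)\in\cP\big\}=\P\{\xi_1\le ab\}.
\end{equation}
For $\beta=1$ and $a=b$ this is the theorem of Nguyen and Remenik \cite{NR}.
\end{remark}

\subsection{From the watermelons to the Airy line ensembles}

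Let $\cA=(\cA_1>\cA_2>\dots)$ be the parabolic Airy line ensemble, normalized so that $\cA_1(\tau)+\tau^2$ is the Airy$_2$ process, and let $\cB$ be an independent copy. Define
\begin{gather*}
\cL_2=\sum_{i,j\ge1}\int_\R\delta(\cA_i+\cB_j-2\sigma)\,\d\tau,\\
\cL_1=\sum_{i\le j}\int_\R\delta(\cA_i+\cA_j-2\sigma)\,\d\tau,\qquad
\cL_4=\sum_{i<j}\int_\R\delta(\cA_i+\cA_j-2\sigma)\,\d\tau .
\end{gather*}
Let $\chi^{(\beta)}_1>\chi^{(\beta)}_2>\dots$ be the Airy$_\beta$ point process in the normalization of \cite{RRV}. Its points are the negatives of the Dirichlet eigenvalues of $-\partial_x^2+x+\frac2{\sqrt\beta}b'_x$ on $\R_+$, where $b'$ is white noise. They tend to $-\infty$ almost surely, and for $\beta=2$ they form the determinantal process with kernel $K_\Ai$.

\begin{theorem}\label{airy}
For every fixed $\sigma\in\R$, with $\ts=2^{2/3}\sigma$,
\[
\cL_2\eqd2^{-2/3}\sum_{k\ge1}\big(\chi_k^{(2)}-\ts\big)_+,\qquad
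\cL_1\eqd2^{-5/3}\sum_{k\ge1}\big(\chi_k^{(1)}-\ts\big)_+,\qquad
\cL_4\eqd\sum_{k\ge1}\big(\chi_k^{(4)}-\sigma\big)_+ .
\]
\end{theorem}
{\bf Proof.} Take $n$ even, $m=n$, and $a=b=2\sqrt n+\sigma n^{-1/6}$. For $|\tau|\le n^{1/3}$ put $t=\frac12(1+\tau n^{-1/3})$ and
\begin{equation}\label{scaling}
\cA^n_i(\tau)=\sigma-2n^{1/6}X_{n+1-i}(t),\qquad \cB^n_j(\tau)=\sigma-2n^{1/6}X_{2n+1-j}(t),
\end{equation}
where the second family is present only for $\beta=2$. Let $\cL^n_\beta$ be defined like $\cL_\beta$, with these curves. A change of variables gives $\cL^n_\beta=n^{1/6}L$.

We rely on three known facts.
\begin{enumerate}
\item[(a)] Any finite number of the curves $\cA^n_i$ converge jointly in law to those of $\cA$, uniformly on compact sets. The ensemble $\cA$ is strictly ordered. Both $\cA^n$ and $\cA$ have the Brownian Gibbs property: given everything else, the top $k$ curves on an interval are independent Brownian bridges of variance $2$, conditioned to avoid each other and the next curve. See \cite{CH}, or \cite[Theorem 2.4 and formula (2)]{DV}.
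\item[(b)] For every $K$, $\sup_{|\tau|\le K}\cA_k(\tau)\to-\infty$ almost surely as $k\to\infty$. This follows from \cite[Theorem 1.4 and formula (1)]{DV}.
\item[(c)] For the density proportional to $\prod_{k<l}|x_k-x_l|^\beta\prod_{k=1}^rx_k^\nu e^{-\beta x_k/2}$ with $\nu$ fixed, the variables $2^{-4/3}r^{-1/3}(x_k-4r)$, in decreasing order, converge to the $\chi_k^{(\beta)}$ in finite-dimensional distributions as $r\to\infty$ \cite[Theorem 1.4]{RRV}.
\end{enumerate}

\emph{Step 1: the spectral side.} For $\beta=1,2$ we have $r=n$ and $\xi_k=x_k$. For $\beta=4$ we have $r=n/2$ and $\xi_k=2x_k$. By (c), $n^{1/6}(\sqrt{\xi_k}-2\sqrt n)$ converges to $2^{-2/3}\chi_k^{(\beta)}$ in the first two cases, and to $\chi_k^{(4)}$ in the third. The points are ordered and $\chi_k^{(\beta)}\to-\infty$, so the number of nonzero terms in (\ref{law}) is tight. By Theorem \ref{finite}, $\cL_\beta^n$ converges in law to the stated right side. It remains to prove that $\cL^n_\beta\to\cL_\beta$ in law.

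\emph{Step 2: localization.} Apply (\ref{atom}) with $\beta=1$ and with the endpoints $2\sqrt n+Rn^{-1/6}\pm n^{1/6}$, in either order. It gives, for each choice of sign and for large $n$,
\[
\P\big\{\cA_1^n(\tau)\pm\tau<R\text{ for all }\tau\big\}=\P\big\{\xi_1\le4n+(4R-1)n^{1/3}+R^2n^{-1/3}\big\}.
\]
By (c), the variables $\sup_\tau(\cA^n_1(\tau)+|\tau|)$ are tight. By (a), $\sup_\tau(\cA_1(\tau)+|\tau|)$ is almost surely finite.

Fix $\varrho>0$. Choose $R$ such that each of these suprema is at most $R$ with probability at least $1-\varrho$, for large $n$. Put $K=|R-\sigma|+1$. By (b) and (a), we can choose $k$ such that the $(k+1)$-th curve stays below $2\sigma-R-1$ on $[-K,K]$ with probability at least $1-\varrho$, both for $\cA$ and for $\cA^n$ with $n$ large. Suppose that these events hold for all the ensembles involved. Then a sum of two curves is below $2\sigma-1$ whenever $|\tau|\ge K$ or one of the two indices exceeds $k$.

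Let $\ell^n$ and $\ell$ be the parts of $\cL_\beta^n$ and $\cL_\beta$ with indices at most $k$ and times in $[-K,K]$. We have shown that
\[
\P\{\cL_\beta^n\ne\ell^n\}\le4\varrho\quad\text{for large }n,\qquad \P\{\cL_\beta\neq\ell\}\le4\varrho .
\]
So it suffices to prove that $\ell^n\to\ell$ in law, for fixed $k$ and $K$.

\emph{Step 3: convergence of the local times.} Let $\ell^n_\varepsilon$ and $\ell_\varepsilon$ be obtained from $\ell^n$ and $\ell$ by replacing $\delta$ with the Gaussian density $\delta_\varepsilon$ of variance $\varepsilon$. By (a), $\ell^n_\varepsilon\to\ell_\varepsilon$ in law as $n\to\infty$. Also $\ell_\varepsilon\to\ell$ almost surely as $\varepsilon\to0$.

Apply the Gibbs property to the top $k$ curves of each ensemble on $[-K,K]$. Let $P_n$ be the probability, for the free bridges, of the event on which they are conditioned, and let $P_\infty$ be the corresponding quantity in the limit. This probability is a lower semicontinuous function of the boundary data, and $P_\infty>0$ almost surely by strict ordering. Hence
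\[
\limsup_n\P\{P_n\le p\}\le\P\{P_\infty\le p\}\longrightarrow0\qquad\text{as }p\to0 .
\]
For the free bridges, each sum of two curves is a Brownian bridge of variance $4$ or $8$. By Lemma \ref{uniform} and Chebyshev's inequality,
\[
\P\{|\ell^n-\ell_\varepsilon^n|>y\}\le\P\{P_n\le p\}+p^{-1}y^{-2}\,o(1),\qquad y>0,
\]
where $o(1)$ tends to zero with $\varepsilon$, uniformly in $n$. Let $n\to\infty$, then $\varepsilon\to0$, then $p\to0$. This gives $\ell^n\to\ell$ in law. \QED

\subsection{From the Airy to the tacnode process}

We now return to (\ref{ratio}). For $c\ge0$, reweight the law of the curves $\sigma-\cA_i$ and $\cB_j-\sigma$ by $e^{-c\cL_2}$. The two groups can still cross, at a cost proportional to their contact. The partition function of this model deforms the denominator of (\ref{ratio}).

\begin{cor}\label{fredholm}
For $\sigma\in\R$ and $c\ge0$,
\begin{equation}\label{Z}
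\mathcal Z(c,\sigma):=\E\,e^{-c\cL_2}=\det\Big[{\rm Id}-\big(1-e^{-2^{-2/3}c\,(x-\ts)}\big)K_\Ai(x,y)\Big]_{L^2(\ts,\infty)} .
\end{equation}
For $c>0$, in the variables $t=2c^{-3/2}$ and $x=-2\sigma c^{-1/2}$, the function $u=\partial_x^2\log\mathcal Z+\frac x{2t}$ solves the Korteweg--de Vries equation $u_t+2uu_x+\frac16u_{xxx}=0$.
\end{cor}
{\bf Proof.} By Theorem \ref{airy}, $\mathcal Z$ is the expectation of a multiplicative statistic of the Airy point process, which gives (\ref{Z}). In the new variables,
\[
\mathcal Z=\E\prod_k\Big(1-f\big(t^{-2/3}\chi^{(2)}_k+x/t\big)\Big),\qquad f(y)=(1-e^{-y})_+ .
\]
Cafasso, Claeys and Ruzza \cite[Theorem 1.3]{CCR} prove the stated equation for such averages whenever $f:\R\to[0,1]$ is nondecreasing and piecewise smooth, with $y^2f(y)\in L^2(\R_-)$. Our $f$ satisfies these conditions. \QED

\begin{remark}[The two ends of the interpolation]\rm
At $c=0$ we have two independent Airy line ensembles. As $c\to\infty$, the reweighted law converges in total variation to their law conditioned on $\{\cL_2=0\}$, which is the event that they never meet, and $\mathcal Z\to F_2(\ts)$. For finite $n$, this conditioning with the scaling (\ref{scaling}) is exactly the model from which the tacnode process is obtained in \cite[(1.20) and Theorem 1.5]{J13}.
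\end{remark}

\begin{remark}[Scope of the identities]\rm
Theorems \ref{finite} and \ref{airy} are identities in law, for one value of the parameters at a time. They do not couple the auxiliary points with the paths, and they do not restore the positivity of the extended kernel of \cite{BC}. Nor do we claim that the reweighted model is determinantal for $0<c<\infty$.
\end{remark}

\appendix
\section{Local times of Brownian bridges}

For a process $Z$ on a compact interval $I$ we set
\[
\int_I\delta(Z-h)\,\d t=\lim_{\varepsilon\to0}\int_I\delta_\varepsilon(Z(t)-h)\,\d t ,
\]
with $\delta_\varepsilon$ the centered Gaussian density of variance $\varepsilon$. On an open interval we take the increasing limit over compact subintervals. For a Brownian motion or bridge of variance $v$, this is the semimartingale local time divided by $v$. Almost surely it exists for all $h$ and is continuous in $h$. For each fixed $h$, it is almost surely positive on the event that $Z$ visits $h$ in the interior of $I$.

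By the Gibbs property, each sum of two curves used above is, on a compact subinterval of its open time domain and given its endpoints, absolutely continuous with respect to a Brownian bridge. So these properties hold for it as well. The first lemma below uses Berman's Fourier method \cite{Ber}.

\begin{lemma}\label{uniform}
Let $Z$ be a Brownian bridge of fixed variance on a fixed interval $[0,T]$. Then $\int\delta_\varepsilon(Z)\,\d t\to\int\delta(Z)\,\d t$ in $L^2$, uniformly in the endpoints of $Z$.
\end{lemma}
{\bf Proof.} Put $g(p)=e^{-\varepsilon p^2/2}-e^{-\varepsilon'p^2/2}$. By Fourier inversion,
\[
\E\Big|\int(\delta_\varepsilon-\delta_{\varepsilon'})(Z)\,\d t\Big|^2\le\frac2{(2\pi)^2}\iint_{s<t}\ \iint_{\R^2}|g(p)g(q)|\,e^{-\frac12{\rm Var}(pZ(s)+qZ(t))}\,\d p\,\d q\,\d s\,\d t .
\]
The right side does not depend on the endpoints. We have $|g|\le1$, and the inner integral of the Gaussian factor equals $\const\cdot\big(s(t-s)(T-t)\big)^{-1/2}$, which is integrable. By dominated convergence the right side tends to zero as $\varepsilon,\varepsilon'\to0$. \QED

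\begin{lemma}\label{ends}
The contact $L=L(a,b)$ of Section 3 has finite mean, and $L(a+h,b+h)\to L(a,b)$ in law as $h\downarrow0$.
\end{lemma}
{\bf Proof.} The vector $X(t)$ is a deterministic shift of $\sqrt{t(1-t)}$ times a vector of GUE eigenvalues, and the density of the latter is bounded by a multiple of a Gaussian density. So $X_i(t)+X_j(t)$ has a density bounded by $\const\cdot(t(1-t))^{-1/2}$. By Fatou's lemma, the local time at any level has finite mean, and the part accumulated outside $[\varepsilon,1-\varepsilon]$ has mean $O(\sqrt\varepsilon)$, uniformly in the level. Now $L(a+h,b+h)$ can be realized as the sum of the local times of the same processes $X_i+X_j$ at level $-h$. On $[\varepsilon,1-\varepsilon]$ these are continuous in $h$, and the claim follows. \QED

\begin{thebibliography}{99}\small
\bibitem{AFvM} M. Adler, P. L. Ferrari, P. van Moerbeke, Nonintersecting random walks in the neighborhood of a symmetric tacnode, arXiv:1007.1163.
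\bibitem{AJvM} M. Adler, K. Johansson, P. van Moerbeke, Double Aztec diamonds and the tacnode process, arXiv:1112.5532.
\bibitem{BL} J. Baik, Z. Liu, On the average of the Airy process and its time reversal, arXiv:1308.1070.
\bibitem{Ber} S. M. Berman, Local times and sample function properties of stationary Gaussian processes, Trans. Amer. Math. Soc. 137 (1969).
\bibitem{BC} M. Bertola, M. Cafasso, The gap probabilities of the tacnode, Pearcey and Airy point processes, their mutual relationship and evaluation, arXiv:1303.2894.
\bibitem{CCR} M. Cafasso, T. Claeys, G. Ruzza, Airy kernel determinant solutions to the KdV equation and integro-differential Painlev\'e equations, Comm. Math. Phys. 386 (2021), arXiv:2010.07723.
\bibitem{Che} I. V. Cherednik, Factorizing particles on a half-line and root systems, Theoret. Math. Phys. 61 (1984).
\bibitem{CH} I. Corwin, A. Hammond, Brownian Gibbs property for Airy line ensembles, Invent. Math. 195 (2014).
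\bibitem{CN} I. Corwin, M. Nica, Intermediate disorder directed polymers and the multi-layer extension of the stochastic heat equation, arXiv:1603.08168.
\bibitem{DV} D. Dauvergne, B. Vir\'ag, Bulk properties of the Airy line ensemble, Ann. Probab. 49 (2021). Numbering as in arXiv:1812.00311, version of May 2020, entitled Basic properties of the Airy line ensemble.
\bibitem{DLD} A. De Luca, P. Le Doussal, Crossing probability for directed polymers in random media, Phys. Rev. E 92 (2015).
\bibitem{DKZ} S. Delvaux, A. B. J. Kuijlaars, L. Zhang, Critical behavior of nonintersecting Brownian motions at a tacnode, Comm. Pure Appl. Math. 64 (2011).
\bibitem{FV} P. L. Ferrari, B. Vet\H o, Non-colliding Brownian bridges and the asymmetric tacnode process, arXiv:1112.5002.
\bibitem{Gau} M. Gaudin, Boundary energy of a Bose gas in one dimension, Phys. Rev. A 4 (1971).
\bibitem{HO} G. J. Heckman, E. M. Opdam, Yang's system of particles and Hecke algebras, Ann. of Math. 145 (1997).
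\bibitem{Hua} L. K. Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}, Amer. Math. Soc., 1963.
\bibitem{IZ} C. Itzykson, J.-B. Zuber, The planar approximation II, J. Math. Phys. 21 (1980).
\bibitem{Ize} A. G. Izergin, Partition function of the six-vertex model in a finite volume, Soviet Phys. Dokl. 32 (1987).
\bibitem{J03} K. Johansson, Discrete polynuclear growth and determinantal processes, Comm. Math. Phys. 242 (2003).
\bibitem{J13} K. Johansson, Non-colliding Brownian motions and the extended tacnode process, Comm. Math. Phys. 319 (2013), arXiv:1105.4027.
\bibitem{Kor} V. E. Korepin, Calculation of norms of Bethe wave functions, Comm. Math. Phys. 86 (1982).
\bibitem{KLL} A. Krajenbrink, B. Lacroix-A-Chez-Toine, P. Le Doussal, Distribution of Brownian coincidences, arXiv:1903.06511.
\bibitem{LW} C. H. Lun, J. Warren, Continuity and strict positivity of the multi-layer extension of the stochastic heat equation, arXiv:1506.09030.
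\bibitem{MO} D. Maulik, A. Okounkov, Quantum groups and quantum cohomology, Ast\'erisque 408 (2019).
\bibitem{NR} G. B. Nguyen, D. Remenik, Non-intersecting Brownian bridges and the Laguerre Orthogonal Ensemble, arXiv:1505.01708.
\bibitem{OW} N. O'Connell, J. Warren, A multi-layer extension of the stochastic heat equation, Comm. Math. Phys. 341 (2016), arXiv:1104.3509.
\bibitem{Pit} J. Pitman, The distribution of local times of a Brownian bridge, S\'eminaire de Probabilit\'es XXXIII (1999).
\bibitem{PS} M. Pr\"ahofer, H. Spohn, Scale invariance of the PNG droplet and the Airy process, J. Stat. Phys. 108 (2002).
\bibitem{RRV} J. A. Ram\'irez, B. Rider, B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011), arXiv:math/0607331.
\bibitem{Yang} C. N. Yang, Some exact results for the many-body problem in one dimension with repulsive delta-function interaction, Phys. Rev. Lett. 19 (1967).
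\end{thebibliography}
\end{document}
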